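# Kolmogorov's Theorem with Nonnegative Outer Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We ask whether Kolmogorov's superposition theorem can do without cancellation, that is, whether a nonnegative function of $n$ variables is a sum of $m$ terms with nonnegative outer functions. In general it is not, and we determine the defect. With inner functions fixed in advance and $m>2n$, the least worst-case error for functions with values in $[0,1]$ is exactly $n/m$, and $n/(m-n)$ is the sharp threshold for the ratio $\min f/\max f$ above which exact representations always exist. If the inner functions may depend on the modulus of continuity, as in Kůrková's networks, the optimal error of positive linear rules is exactly $(n-1)/m$, and no nonlinear rule improves on $(n-1)/(m+n-1)$. An error of order $n/m$ remains even when the inner functions are fitted to $f$.*

**Keywords**—Kolmogorov superpositions, Networks with two hidden layers, Nonnegative outer functions, Positive linear operators, Uniform approximation, Lower bounds, Covering dimension.

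## 1. INTRODUCTION

Kolmogorov (1957) wrote every continuous function of $n$ variables as a sum of $2n+1$ terms, each obtained by applying an outer function of one variable to a sum of inner functions of one variable. Kůrková (1992) turned his construction into a perceptron network with two hidden layers and estimated its size. Her network has $m$ terms, and her Theorem 2 requires $n/(m-n)<\epsilon/\|f\|$ to reach accuracy $\epsilon$. The number of terms, which for Kolmogorov depends only on the dimension, therefore grows like $n/\epsilon$.

Her network has in return a property that Kolmogorov's representation lacks. Its outer functions are staircases whose heights are positive multiples of values of $f$. Up to an arbitrarily small error, they depend linearly on $f$ and are nonnegative when $f$ is. Each term is thus a nonnegative share of the output, as one would wish when $f$ is a density, a rate or a probability. Kolmogorov reaches exactness by correcting this first approximation infinitely often, and the corrections have both signs.

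This raises a question which, to our knowledge, has not been considered. Is the quantity $n/(m-n)$ a by-product of one construction, or is it forced on every superposition with nonnegative terms? We show that it is forced. For fixed inner functions it is precisely the threshold of a positive version of Kolmogorov's theorem. When the inner functions may be adapted to a modulus of continuity, $n$ can be replaced by $n-1$, and to first order in $1/m$ nothing more can be gained. Both lower bounds hold for arbitrary continuous inner functions of $n$ variables.

Section 2 fixes the notation and lists the results that we quote. Section 3 reviews earlier work and states three theorems. Section 4 contains the proofs.

## 2. PRELIMINARIES

Let $I=[0,1]$ and $n\ge2$. Distances in $I^n$ are measured by $|x|=\max_p|x_p|$. The symbols $\|\cdot\|$ and $\operatorname{dist}$, applied to functions, refer to the supremum norm. We write $\omega_f(\delta)=\sup\{|f(x)-f(y)|:|x-y|\le\delta\}$. The set of functions $I^n\to I$ with Lipschitz constant at most $\Lambda$ is denoted by $F_\Lambda$. Cubes and rectangles are closed, nondegenerate and parallel to the axes.

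By **inner functions** we mean any $m$-tuple $\Psi=(\Psi_1,\dots,\Psi_m)$ of continuous real functions on $I^n$. They are **additive** if $\Psi_q(x)=\sum_{p=1}^n\psi_{pq}(x_p)$ with continuous $\psi_{pq}$. For a set $A$ of indices, $\Psi_A$ is the mapping $(\Psi_q)_{q\in A}$. The **positive superpositions** over $\Psi$ form the cone

$$K^+(\Psi)=\Big\{\sum_{q=1}^m\phi_q\circ\Psi_q:\ \phi_q\in C(\mathbb R),\ \phi_q\ge0\Big\}.$$

An element $g$ of this cone is always taken together with a representation, and $g_q=\phi_q\circ\Psi_q$ are its **terms**. The union of the cones $K^+(\Psi)$ over all additive $m$-tuples is denoted by $K_m^+$.

A **positive rule** over $\Psi$ is an operator $Tf=\sum_q(T_qf)\circ\Psi_q$, where each $T_q:C(I^n)\to C(\mathbb R)$ is linear and takes nonnegative functions to nonnegative functions.

Divide $I$ into $km$ equal intervals, numbered consecutively. The open intervals whose numbers are congruent to $q$ modulo $m$ are the **gaps** of type $q$ and order $k$. Removing them leaves $k+1$ closed intervals of length less than $1/k$, one of which may be a point. We call these **steps**, and their Cartesian products **boxes**, of type $q$ and order $k$. A number lies in a gap of at most one type. Hence a point with $r$ coordinates lies in boxes of all but at most $r$ types.

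We quote three results.

**(S)** (Sternfeld, 1985; see also Levin, 1990.) If $B$ is a cube of dimension $n\ge2$ and $\Psi_1,\dots,\Psi_{2n}\in C(B)$, then some $f\in C(B)$ is not of the form $\sum_{q=1}^{2n}\phi_q\circ\Psi_q$ with continuous $\phi_q$.

**(N)** (Nöbeling, 1933.) An $n$-dimensional compact subset of a Euclidean space has a projection onto some $n$ of the coordinates whose interior is nonempty. (Otherwise, by Baire's theorem, some translate of the set would consist of points with at most $n-1$ rational coordinates, and these points form a set of dimension at most $n-1$.)

**(L)** (Lebesgue's covering theorem; see Hurewicz & Wallman, 1941.) If $I^n$ is covered by finitely many relatively open sets and no point lies in more than $n$ of them, then one of the sets meets two opposite faces.

## 3. MAIN RESULTS

Earlier lower bounds for Kolmogorov's theorem concern small numbers of terms. Arnold (1957) and Buck (1982) showed that the functions given by one term are nowhere dense. Doss (1963) excluded four terms with fixed monotone inner functions on the square, and Sternfeld (1985) proved (S), so that $2n+1$ is the least possible number for fixed inner functions. Beyond $2n$ terms these obstructions disappear, since exact representations exist. Larger numbers of terms have been used constructively, by Laczkovich (2021) for bounded functions on $\mathbb R^n$, and by Kůrková (1992) and Song, Cheng, Toscano, and Wang (2025) for approximation with better behaved inner and outer functions. Our first theorem shows that under a sign condition an obstruction persists for every $m$, and it gives its exact size.

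**THEOREM 1.** *Let $n\ge2$, $m\ge2n+1$, $0\le a<b$, and*

$$E=\max\Big\{0,\ \frac{nb-(m-n)a}{m}\Big\}.$$

*(a) There are additive inner functions $\Psi$, depending only on $n$ and $m$, such that $K^+(\Psi)$ contains every $f\in C(I^n)$ with*

$$\min f>\frac{n}{m-n}\max f,$$

*and $\operatorname{dist}(f,K^+(\Psi))\le E$ for every continuous $f:I^n\to[a,b]$.*

*(b) For arbitrary inner functions $\Psi$ and every $e<E$, there is a continuous $f:I^n\to[a,b]$ with $\operatorname{dist}(f,K^+(\Psi))\ge e$.*

For functions with values in $I$, the optimal error is thus $n/m$. For $R>1$, all positive functions with $\max f/\min f\le R$ have exact positive representations over a suitable $\Psi$ when $m>n(R+1)$, and no $\Psi$ achieves this when $m<n(R+1)$. With Kolmogorov's $2n+1$ terms the critical ratio is only $1+1/n$.

In Kůrková's Theorem 2 the weights have to serve only the functions with a prescribed norm and modulus of continuity. Theorem 1(b) does not cover this situation, because its function $f$ is built after $\Psi$ and may oscillate on a much finer scale. The answer is indeed different.

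**THEOREM 2.** *Let $m\ge n\ge2$ and $\epsilon>0$.*

*(a) For every $k$ there are additive inner functions and a positive rule $T$ such that*

$$\|f-Tf\|\le\frac{n-1}{m}+\omega_f(1/k)$$

*for every continuous $f:I^n\to I$.*

*(b) There is $\Lambda=\Lambda(n,m,\epsilon)$ such that every positive rule $T$, over arbitrary inner functions, satisfies*

$$\sup_{f\in F_\Lambda}\|f-Tf\|\ge\frac{n-1}{m}-\epsilon.$$

*(c) There is a finite set $F$ of Lipschitz functions $I^n\to I$, depending only on $n$, $m$ and $\epsilon$, such that for arbitrary inner functions $\Psi$,*

$$\max_{f\in F}\ \operatorname{dist}(f,K^+(\Psi))\ge\frac{n-1}{m+n-1}-\epsilon.$$

Part (c) makes no assumption on how the outer functions are obtained from $f$. For $\|f\|=1$, Kůrková's condition for accuracy $\epsilon$ reads $m>n(1/\epsilon+1)$. By (c), a number of nonnegative terms that suffices for every Lipschitz class must satisfy $m\ge(n-1)(1/\epsilon-1)$.

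Finally, we let the inner functions depend on $f$ itself. They must now be additive, since otherwise one could take $\Psi_1=f$.

**THEOREM 3.** *Let $m\ge n\ge2$, and let $e(n,m)$ be the supremum of $\operatorname{dist}(f,K_m^+)$ over all continuous $f:I^n\to I$. Then $e(2,m)=1/m$, and for $n\ge3$*

$$\frac{n-2}{m+n-2}\le e(n,m)\le\frac{n-1}{m}.$$

The lower bounds apply to networks of Kůrková's form with nonnegative terms and any continuous sigmoidal activation, however many hidden units each term uses. They are worst-case bounds, and the difficult functions depend on $m$. Continuity of the inner functions is essential. With the Heaviside activation the gaps can be dispensed with, and one nonnegative term gives any accuracy.

For $n\ge3$ two points remain open. The bounds in Theorem 2(a) and (c) differ by the factor $1+(n-1)/m$, and the lower bound in Theorem 3 loses one further dimension. We expect $(n-1)/m$ to be the true value in both problems when $m\ge2n-2$, but we prove this only for $n=2$.

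## 4. MATHEMATICAL PROOFS

The upper bounds use known constructions. Lemma 1 is Kolmogorov's, with the category proof of Kahane (1975), and the iteration that follows it is the one in Kůrková (1992). Our contribution lies in the lower bounds.

**LEMMA 1.** *There are additive inner functions such that, for infinitely many $k$ and for every $q$, the $\Psi_q$-images of the boxes of type $q$ and order $k$ are pairwise disjoint.*

*Proof.* For a given $k_0$, consider the tuples $(\psi_{pq})\in C(I)^{nm}$ which have this property for some $k\ge k_0$. They form an open set, because the images are compact. The set is also dense. Indeed, for large $k$ each $\psi_{pq}$ is close to a function which is constant on the steps of type $q$ and linear on the gaps. A small change makes the heights of all steps linearly independent over the integers, and then different boxes go to different points. Baire's theorem completes the proof. ∎

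*Proof of Theorem 1(a).* Take $\Psi$ from Lemma 1 and let $n/(m-n)<\alpha<1$. Let $u\in C(I^n)$, and let $k$ be one of the orders provided by the lemma. Choose a point $\beta(B)$ in each box $B$ of order $k$. Let $\phi_q$ equal $u(\beta(B))/(m-n)$ on $\Psi_q(B)$ for each box $B$ of type $q$. Extend it linearly between these sets and as a constant beyond them. Then $\|\phi_q\|\le\|u\|/(m-n)$.

If $x$ misses the boxes of exactly $j\le n$ types, then

$$\Big|u(x)-\sum_q\phi_q(\Psi_q(x))\Big|\le\frac{(n-j)\|u\|+j\|u\|+m\,\omega_u(1/k)}{m-n},$$

which is at most $\alpha\|u\|$ for large $k$. Repeating the step for the remainder and summing, we represent $u$ exactly, with outer functions of norm at most $\|u\|/((m-n)(1-\alpha))$. As $\alpha$ decreases to $n/(m-n)$, this bound tends to $\|u\|/(m-2n)$.

Let $f$ have minimum $a'$ and maximum $b'$, where $(m-n)a'>nb'$. This condition is equivalent to

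$$\frac{b'-a'}{2(m-2n)}<\frac{a'+b'}{2m}.$$

So $u=f-(a'+b')/2$ has a representation with $\|\phi_q\|\le(a'+b')/(2m)$. Adding this constant to every $\phi_q$ shows that $f\in K^+(\Psi)$.

For the second assertion, note that $E<(b-a)/2$. If $E<e<(b-a)/2$, then $(m-n)(a+e)>n(b-e)$. The truncation of $f:I^n\to[a,b]$ to the range $[a+e,b-e]$ therefore belongs to $K^+(\Psi)$, and it is within $e$ of $f$. ∎

**LEMMA 2.** *Let $B\subseteq I^n$ be a cube, $J$ a set of $2n$ indices, $R>0$ and $0<\theta<1$. There is $u\in C(B)$ with $\|u\|\le1$ such that*

$$\Big\|u-\sum_{q\in J}\phi_q\circ\Psi_q\Big\|>\theta$$

*whenever the $\phi_q$ are continuous and $\|\phi_q\circ\Psi_q\|\le R$. All norms are taken over $B$.*

*Proof.* Otherwise every $u\in C(B)$ could be approximated within $\theta\|u\|$ using terms of norm at most $R\|u\|$. Iteration would produce series converging uniformly on the intervals $\Psi_q(B)$, and hence an exact representation of every $u$. This contradicts (S). ∎

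The idea of the next proof is to single out the terms which become large somewhere on a given cube. There must be more than $2n$ of them, and they must separate points, since the other terms are too small to account for the variation of $f$. By (N), some $n$ of them then vary independently. If all of these stayed large on smaller cubes, their large values would add up at a point where $f$ is small. So one of the maxima drops on a smaller cube, and this cannot go on indefinitely.

*Proof of Theorem 1(b).* We may assume $0\le e<E$. Then $2e+(m-2n)(a+e)/n<b-a$. Choose $\eta>0$ so small that

$$t=\frac{a+e}{n}+\eta\qquad\text{satisfies}\qquad\theta:=\frac{2e+(m-2n)t}{b-a}<1.\tag{1}$$

For $g\in K^+(\Psi)$ and a cube $B$, let $M_q(B)$ be the maximum of $g_q$ on $B$. We prove the following assertion by induction on $k$.

*For every cube $B\subseteq I^n$ there is a continuous $f:B\to[a,b]$ such that every $g\in K^+(\Psi)$ with $|f-g|\le e$ on $B$ satisfies $\sum_qM_q(B)\ge k\eta$.*

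This suffices. The terms are nonnegative, so $M_q(B)\le b+e$, and for large $k$ there can be no such $g$.

The case $k=0$ is trivial. Assume the assertion for $k$. In $B$ choose pairwise disjoint cubes $B_H$, one for each $H\subseteq\{1,\dots,m\}$. We prescribe $f$ on a compact part of each $B_H$.

*Case 1: $|H|\le2n$.* Choose $J\supseteq H$ with $|J|=2n$. Take $u$ from Lemma 2 for the cube $B_H$, the set $J$, the number $\theta$ in (1), and $R=6b/(b-a)$. On $B_H$ put $f=(a+b)/2+(b-a)u/2$.

*Case 2: $|H|>2n$ and $\Psi_H$ is not injective on $B_H$.* Choose two points of $B_H$ with the same image. Put $f=a$ at one and $f=b$ at the other.

*Case 3: $|H|>2n$ and $\Psi_H$ is injective on $B_H$.* The set $\Psi_H(B_H)$ has dimension $n$. By (N), there are $A\subseteq H$ with $|A|=n$ and open intervals $U_q$ with $\prod_{q\in A}U_q\subseteq\Psi_A(B_H)$. In each $U_q$ choose a closed interval $V_q$, an interior point $s_q$ of $V_q$, and a point $s_q'\notin V_q$. Put

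$$Z=B_H\cap\Psi_A^{-1}\Big(\prod_{q\in A}V_q\Big),\qquad\text{so that}\qquad\Psi_A(Z)=\prod_{q\in A}V_q.$$

For each $q\in A$ there is $x^q\in B_H$ with $\Psi_q(x^q)=s_q$ and $\Psi_r(x^q)=s_r'$ for $r\in A\setminus\{q\}$. These points are distinct, and they lie outside $Z$ because $n\ge2$. Choose pairwise disjoint cubes $B^q\subseteq B_H\setminus Z$ containing them, so small that $\Psi_q(B^q)\subseteq V_q$. Put $f=a$ on $Z$. On each $B^q$ let $f$ be the function given by the induction hypothesis.

Extend $f$ to a continuous function $B\to[a,b]$. Let $g\in K^+(\Psi)$ satisfy $|f-g|\le e$ on $B$, and put $H=\{q:M_q(B)>t\}$.

Suppose that $H$ falls under Case 1. The terms outside $J$ have a sum between $0$ and $(m-2n)t$. Hence on $B_H$

$$\Big|u-\frac{2}{b-a}\Big(\sum_{q\in J}g_q+\frac{(m-2n)t-a-b}{2}\Big)\Big|\le\theta.$$

Each $g_q$ is at most $2b$ there, and the constant added to them has absolute value at most $b$. Absorbing it into one term gives a contradiction with the choice of $u$.

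Suppose that $H$ falls under Case 2. The terms in $H$ agree at the two chosen points, so $b-a-2e\le(m-2n)t$. This contradicts (1).

So $H$ falls under Case 3. For $q\in A$, let $g_q$ attain its maximum over $B^q$ at $z^q$. There is a single point $z\in Z$ with $\Psi_q(z)=\Psi_q(z^q)$ for all $q\in A$. Since the remaining terms are nonnegative,

$$\sum_{q\in A}M_q(B^q)\le g(z)\le a+e.$$

Thus some $q\in A$ has $M_q(B^q)\le(a+e)/n<M_q(B)-\eta$. It follows that

$$\sum_rM_r(B)\ge\sum_rM_r(B^q)+\eta\ge(k+1)\eta.\qquad∎$$

For Theorem 2 we may no longer descend to the scale of $\Psi$. Instead, we attach to every value $s$ of $\Psi_q$ a weight, the typical size of $\phi_q(s)$. We shall see that the single number $\phi_q(s)$ can respond to the behaviour of $f$ at only boundedly many places. The next three lemmas produce a point $x$ at which none of the $n-1$ heaviest terms responds to $f$ near $x$. These terms then cannot be switched off when $f$ vanishes there.

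Fix $\delta>0$. We call a set **$L$-small** if it is covered by at most $L$ open balls of radius $2\delta$. We call a compact set $C$ **$L$-thin** if there is a continuous $\Phi:C\to\mathbb R$ all of whose fibres are $L$-small. A finite disjoint union of $L$-thin sets is $L$-thin, because the ranges of the corresponding functions can be moved apart.

**LEMMA 3.** *If $I^n$ is a union of $n-1$ sets which are $L$-thin, then $4\delta(n-1)L\ge1$.*

*Proof.* Extend the $n-1$ functions continuously to $I^n$. Together they give a mapping $\Phi:I^n\to\mathbb R^{n-1}$ with $(n-1)L$-small fibres. By compactness, every point of $\mathbb R^{n-1}$ has a neighbourhood whose preimage is $(n-1)L$-small. Refine these neighbourhoods to a finite open cover of $\Phi(I^n)$ in which no point lies in more than $n$ sets.

The components of the preimages of these sets form an open cover of $I^n$, again with no point in more than $n$ members. By (L), applied to a finite subcover, some component meets two opposite faces. Its projection on one of the axes is therefore all of $I$, and this projection is covered by at most $(n-1)L$ intervals of length $4\delta$. ∎

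In Lemmas 4 and 5 we assume $0<\eta\le1$, and we are given **weights** $W_q=w_q\circ\Psi_q$, where $w_q\in C(\mathbb R)$ and $0\le W_q\le2$ on $I^n$. The proof of Lemma 4 is where it matters that the inner functions take values in a line: an interval has only two ends.

**LEMMA 4.** *Let $Q$ be a nonempty set of indices. For $q\in Q$, let $G_q\subseteq I^n$ meet every fibre of $\Psi_q$ in an $L$-small set. Let $C\subseteq I^n$ be compact, and suppose that for $x\in C$ and $q\in Q$,*

$$W_q(x)>\max_{r\in Q}W_r(x)-\eta\quad\Longrightarrow\quad x\in G_q.$$

*Then $C$ is $(12Lm/\eta)$-thin.*

*Proof.* Let $k_q$, $q\in Q$, be nonnegative integers with sum $N$. We show by induction on $N$ that a compact $D\subseteq C$ is $2LN$-thin if

$$W_q\le(k_q-1)\eta/2\quad\text{on }D\text{ for all }q\in Q.\tag{2}$$

The lemma follows by taking $D=C$ and $k_q=\lceil4/\eta\rceil+1\le6/\eta$.

If some $k_q$ is zero, then $D$ is empty. Otherwise choose $q$ with the largest $k_q$, and put $t=(k_q-1)\eta/2$. Every $x\in D$ with $W_q(x)>t-\eta$ belongs to $G_q$.

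Take a compact interval containing $\Psi_q(D)$ in its interior. Cut it into finitely many closed pieces, on each of which $w_q$ oscillates by less than $\eta/2$. Let $S$ be the union of the pieces on which $w_q$ somewhere exceeds $t-\eta/2$. Then $w_q>t-\eta$ on $S$, so $D\cap\Psi_q^{-1}(s)$ is $L$-small for $s\in S$. Put $\Phi=\Psi_q$ on $D\cap\Psi_q^{-1}(S)$.

Merge the other pieces into maximal intervals, and let $[u,v]$ be one of them. The set $D'=D\cap\Psi_q^{-1}([u,v])$ satisfies (2) with $k_q-1$ in place of $k_q$. By induction and rescaling, there is a continuous $\Phi':D'\to(u,v)$ with $2L(N-1)$-small fibres.

Each of $u$ and $v$ lies in $S$ or outside $\Psi_q(D)$. Hence the compact set $D''=D\cap\Psi_q^{-1}(\{u,v\})$ is contained in a union $U$ of at most $2L$ open balls of radius $2\delta$. Choose a continuous $\lambda:D'\to I$ equal to $0$ on $D''$ and to $1$ outside $U$, and put

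$$\Phi=\lambda\Phi'+(1-\lambda)\Psi_q\quad\text{on }D'.$$

Then $\Phi=\Psi_q$ on $D''$, and $\Phi$ takes $D'\setminus D''$ into $(u,v)$.

These definitions fit together to a continuous function on $D$. Its fibres over $S$ are $L$-small. Its fibre over $s\in(u,v)$ is contained in $U\cup\Phi'^{-1}(s)$, and so is $2LN$-small. All other fibres are empty. ∎

**LEMMA 5.** *Let $m\ge n$ and $d=n-1$. Let $\gamma_1,\dots,\gamma_m\in C(I^n)$ be such that $\{\gamma_q\ge\eta\}$ meets every fibre of $\Psi_q$ in an $L$-small set. If $\delta<\eta/(48dLm)$, then there are a point $x$ and a set $A$ of $d$ indices such that*

$$\gamma_q(x)\le d\eta\quad\text{and}\quad W_q(x)\ge\max_{r\notin A}W_r(x)-d\eta\qquad\text{for all }q\in A.\tag{3}$$

*Proof.* For $|A|\le d$ define the continuous functions

$$\mu_A=\max_{r\notin A}W_r,\qquad\rho_{q,A}=\max\{\mu_A-W_q,\ \gamma_q\}.$$

For $|A|=j\le d-1$, let $C_A$ be the compact set on which

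$$\rho_{q,A}\le j\eta\ \text{ for }q\in A,\qquad\rho_{q,A}\ge(j+1)\eta\ \text{ for }q\notin A.$$

If $x\in C_A$, $q\notin A$ and $W_q(x)>\mu_A(x)-\eta$, then $\gamma_q(x)\ge\eta$. Lemma 4, with $Q$ the complement of $A$, shows that $C_A$ is $(12Lm/\eta)$-thin.

Different sets $A$ and $A'$ of the same size $j$ give disjoint sets $C_A$ and $C_{A'}$. At a common point we could assume $\mu_{A'}\le\mu_A$, and an index $q\in A\setminus A'$ would satisfy

$$(j+1)\eta\le\rho_{q,A'}\le\rho_{q,A}\le j\eta.$$

So each of the $d$ sets $\bigcup_{|A|=j}C_A$, $j=0,\dots,d-1$, is $(12Lm/\eta)$-thin. By Lemma 3 and the assumption on $\delta$, some point $x$ belongs to no $C_A$.

Start with $A=\emptyset$. Suppose that $|A|=j<d$ and $\rho_{q,A}(x)\le j\eta$ for all $q\in A$. Since $x\notin C_A$, some $q\notin A$ has $\rho_{q,A}(x)<(j+1)\eta$. Adding this index to $A$ cannot increase $\mu_A(x)$, so the same condition holds with $j+1$ in place of $j$. After $d$ steps we obtain (3). ∎

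*Proof of Theorem 2.* (a) We leave the last variable untouched, a device going back to Kolmogorov (1956). Let $\chi_q$ take the values $0,\dots,k$ on the successive steps of type $q$ and order $k$, and let it be linear on the gaps. Put

$$\Psi_q(x)=x_n+2\sum_{p=1}^{n-1}(k+1)^{p-1}\chi_q(x_p).$$

For a box $B\subseteq I^{n-1}$ of type $q$ we have $\Psi_q=x_n+2j(B)$ on $B\times I$, where the integers $j(B)$ are distinct. Choose $\beta(B)\in B$ and put

$$(T_qf)(2j(B)+y)=f(\beta(B),y)/m\qquad(y\in I).$$

Extend $T_qf$ linearly between these intervals and as a constant beyond them. This defines a positive rule. If $0\le f\le1$, then at each point $x$ all but at most $n-1$ terms are within $\omega_f(1/k)/m$ of $f(x)/m$. The others are within $1/m$ of it. This proves (a).

For (b) and (c), put $d=n-1$ and choose $\eta\in(0,1]$ with $2d^2\eta<\epsilon$. In both parts we shall have an error bound $e\le1$, and we shall define weights $W_q$ and functions $\gamma_q$ satisfying the hypotheses of Lemma 5 together with

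$$\gamma_q\le W_q,\qquad\sum_q(W_q-\gamma_q)\le e.\tag{4}$$

At the point $x$ given by the lemma, (3) and (4) imply

$$\sum_{q\in A}W_q(x)\le e+d^2\eta,\qquad\max_{r\notin A}W_r(x)\le e/d+2d\eta.\tag{5}$$

(b) Let $L=2/\eta$, choose $\delta$ as in Lemma 5, and put $\Lambda=1/\delta$. Let $e=\sup_{f\in F_\Lambda}\|f-Tf\|$. We may assume $e\le1$. With $\kappa_x(z)=\max\{0,1-|z-x|/\delta\}$, define

$$w_q=T_q1,\qquad\gamma_q(x)=(T_q\kappa_x)(\Psi_q(x)).$$

We have $0\le W_q\le T1\le2$. The functions $\gamma_q$ are continuous, since positivity gives $|T_qu|\le\|u\|\,T_q1$. Applying $T$ to $1-\kappa_x\in F_\Lambda$ and evaluating at $x$ gives (4).

If points $x^1,\dots,x^l$ of one fibre of $\Psi_q$ are at least $2\delta$ apart, then $\sum_i\kappa_{x^i}\le1$, so $\sum_i\gamma_q(x^i)\le2$. Thus at most $L$ of them have $\gamma_q\ge\eta$. A maximal such family shows that $\{\gamma_q\ge\eta\}$ meets the fibre in an $L$-small set.

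Lemma 5 now provides $x$ and $A$. Applying $T$ to $\kappa_x$ and using (3), (4) and (5), we get

$$1-e\le\sum_q\gamma_q(x)\le d^2\eta+(m-d)(e/d+2d\eta).$$

Hence $e\ge d/m-2d^2\eta$.

(c) We replace linearity by averaging over a random target. The use of the fact that a bounded function has few influential coordinates is borrowed from the decoding arguments of complexity theory (e.g., Khot, Kindler, Mossel, & O'Donnell, 2007).

Put $\tau=4^{-n}\eta$ and $L=4/(\tau\eta^2)$. Choose $\delta$ as in Lemma 5, with $1/\delta$ an integer. Let $\Omega$ be a random subset of the grid $\delta\mathbb Z^n\cap I^n$, containing each point independently with probability $\tau$. Define

$$f_\Omega(x)=\min\big\{1,\max\{0,\operatorname{dist}(x,\Omega)/\delta-1\}\big\},$$

$$h_\Omega(x)=\sum_{z\in\Omega}\prod_{p=1}^n\max\{0,1-|x_p-z_p|/\delta\},$$

with $f_\emptyset=1$. Let $F$ be the finite set of all $f_\Omega$. These functions have the following properties.

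1. $0\le h_\Omega\le1$ and $\mathbb E\,h_\Omega(x)=\tau$, since the products over the whole grid form a partition of unity.
2. $f_\Omega=0$ wherever $h_\Omega>0$.
3. $\mathbb E\,f_\Omega(x)\ge1-\eta$, since at most $4^n$ grid points are at distance less than $2\delta$ from $x$.
4. The values of $h_\Omega$ at points at least $2\delta$ apart are independent, and each has variance at most $\tau$.

Suppose that for every $\Omega$ there is $g^\Omega=\sum_q\phi_q^\Omega\circ\Psi_q\in K^+(\Psi)$ with $\|f_\Omega-g^\Omega\|\le e\le1$. All terms then lie between $0$ and $2$. Put

$$w_q=\mathbb E\,\phi_q^\Omega,\qquad\gamma_q(x)=\tau^{-1}\,\mathbb E\big[g_q^\Omega(x)\,(\tau-h_\Omega(x))\big].$$

These functions are continuous, because the expectations are finite sums. We have $W_q-\gamma_q=\tau^{-1}\mathbb E[g_q^\Omega h_\Omega]\ge0$. By properties 1 and 2, the sum of these differences is at most $e$. So (4) holds.

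Let $x^1,\dots,x^l\in\Psi_q^{-1}(s)$ be at least $2\delta$ apart, with $\gamma_q(x^i)\ge\eta$. By property 4 and the Cauchy–Schwarz inequality,

$$l\eta\tau\le\mathbb E\Big[\phi_q^\Omega(s)\sum_{i=1}^l\big(\tau-h_\Omega(x^i)\big)\Big]\le2\sqrt{l\tau}.$$

Thus $l\le L$, and Lemma 5 applies as in (b). At the resulting point, property 3 and (5) give

$$1-\eta-e\le\sum_qW_q(x)\le e+d^2\eta+(m-d)(e/d+2d\eta).$$

Hence $e\ge d/(m+d)-2d^2\eta$, which proves (c). ∎

*Proof of Theorem 3.* The upper bounds follow from Theorem 2(a).

Let $n\ge3$, and let $f_1,\dots,f_N$ be the functions given by Theorem 2(c) in dimension $n-1$. Choose distinct $y_1,\dots,y_N\in I$ and a continuous $f:I^n\to I$ with $f(\cdot,y_j)=f_j$. For $g\in K_m^+$, fixing $x_n=y_j$ merely translates the outer functions. All the sections $g(\cdot,y_j)$ are therefore positive superpositions over the same inner functions $\sum_{p<n}\psi_{pq}(x_p)$. So

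$$\|f-g\|\ge\frac{n-2}{m+n-2}-\epsilon.$$

Let $n=2$ and $0\le e<1/m$, and choose $\eta>0$ with $m(e+\eta)<1$. We show by induction on $k$ that for every rectangle $B\subseteq I^2$ there is a continuous $f:B\to I$ such that every $g\in K_m^+$ with $|f-g|\le e$ on $B$ satisfies

$$\sum_q\operatorname{osc}_Bg_q\ge k\eta.$$

Since each oscillation is at most $1+e$, there is no such $g$ for large $k$, and $e(2,m)\ge e$ follows.

The case $k=0$ is trivial. For the induction step choose disjoint rectangles $R_0,R_1\subseteq B$. In the interior of $R_i$ choose three rectangles $D_{i1},D_{i2},D_{i3}$ whose projections on each axis are pairwise disjoint. Removing their interiors from $R_i$ leaves a compact connected set $Y_i$. Put $f=i$ on $Y_i$. On a rectangle $B_{ij}$ in the interior of each $D_{ij}$, let $f$ be the function given by the induction hypothesis. Extend $f$ continuously to $B$, with values in $I$.

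Let $\Psi_q$ be additive. Exchanging the second coordinates of a point of $D_{ij}$ and a point of $D_{ij'}$, $j\ne j'$, produces two points of $Y_i$ and preserves the sum of the two values of $\Psi_q$. So $\Psi_q$ exceeds its maximum over $Y_i$ on at most one of the three rectangles. Likewise, it falls below its minimum over $Y_i$ on at most one. Since $Y_i$ is connected, for every $q$ and $i$ there is $j$ with

$$\Psi_q(B_{ij})\subseteq\Psi_q(Y_i).\tag{6}$$

Suppose that $|f-g|\le e$ on $B$ but $\sum_q\operatorname{osc}_Bg_q<(k+1)\eta$. On each $B_{ij}$ the sum of the oscillations is at least $k\eta$. Hence on each $B_{ij}$ every term comes within $\eta$ of both its maximum and its minimum over $B$. By (6), the same is true on $Y_0$ and on $Y_1$.

Let $c\ge0$ be the sum of the minima of the terms over $B$, and let $g_q$ be a term with the largest oscillation $\alpha$. A point of $Y_0$ where $g_q$ is nearly maximal gives $c+\alpha-\eta\le e$. A point of $Y_1$ where $g_q$ is nearly minimal gives

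$$1-e\le c+(m-1)\alpha+\eta\le(m-1)(e+\eta)+\eta.$$

This contradicts $m(e+\eta)<1$ and completes the induction. ∎

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $I^n$ | the cube $[0,1]^n$ |
| $m$ | number of terms |
| $\Psi_q$, $\phi_q$ | inner and outer functions |
| $\Psi_A$ | the mapping $(\Psi_q)_{q\in A}$ |
| $K^+(\Psi)$ | superpositions over $\Psi$ with nonnegative outer functions |
| $K_m^+$ | union of the cones $K^+(\Psi)$ over additive $\Psi$ |
| $T$ | positive rule |
| $F_\Lambda$ | $\Lambda$-Lipschitz functions $I^n\to I$ |
| $\omega_f$ | modulus of continuity of $f$ |
| $\operatorname{osc}_Bg$ | $\max_Bg-\min_Bg$ |
| $W_q$ | weight of the $q$-th term |
| $\mathbb E$ | expectation |
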